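\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\let\hat\widehat
\newcommand{\ba}{\bm a}\newcommand{\bb}{\bm b}\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}\newcommand{\bh}{\bm h}\newcommand{\bq}{\bm q}
\newcommand{\br}{\bm r}\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}
\newcommand{\bD}{\bm D}\newcommand{\bE}{\bm E}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\bm K}\newcommand{\bM}{\bm M}\newcommand{\bR}{\bm R}
\newcommand{\bU}{\bm U}\newcommand{\bW}{\bm W}\newcommand{\bY}{\bm Y}
\newcommand{\bxi}{\bm\xi}\newcommand{\bphi}{\bm\phi}\newcommand{\brho}{\bm\rho}
\newcommand{\bzeta}{\bm\zeta}\newcommand{\bPi}{\bm\Pi}\newcommand{\bSigma}{\bm\Sigma}
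\newcommand{\cC}{\mathcal C}\newcommand{\cE}{\mathcal E}\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\ginv}{\bg_{\mathrm{inv}}}
\DeclareMathOperator{\err}{err}\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\allowdisplaybreaks

\title{A Subsampled Quartic Loss Makes Multi-Channel Sparse Blind Deconvolution Globally Benign at Nearly Linear Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-channel sparse blind deconvolution asks for an unknown filter of length $n$, given its circulant convolutions with $p$ unknown sparse inputs. For Bernoulli-Gaussian inputs of constant density, Shi and Chi proved that randomly initialized manifold gradient descent succeeds once $p$ is of order $\kappa^8n^{4.5}$, up to logarithmic factors, where $\kappa$ is the condition number of the filter. We lower this requirement to $O(n\log^4n)$ for every invertible filter. The gain comes from a new loss on the sphere, which keeps only $O(\log n)$ of the $n$ Fourier terms of the $\ell_4$ objective and mildly penalizes spectral peaks. We prove that all of its second-order critical points are close to signed shifts of the inverse filter. Manifold gradient descent therefore converges to an accurate estimate from a single random initialization. With occasional tiny perturbations, it needs $O(n^2\log^8n)$ iterations.
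\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A seismic array, a neural probe and a fluorescence microscope all record short events through a response that is not known in advance. When many recordings share one response, the sparsity of the events can be used to learn it. This task is known as multi-channel sparse blind deconvolution (MSBD). Its standard model is
\begin{equation}\label{eq:model}
\by_i=\bg\circledast\bx_i=\cC(\bg)\bx_i,\qquad i=1,\dots,p,
\end{equation}
where $\bg\in\R^n$ is the filter, $\cC(\bg)$ is the circulant matrix with first column $\bg$, and the inputs $\bx_i\in\R^n$ are sparse. We assume that $\cC(\bg)$ is invertible and define the inverse filter by $\cC(\ginv)=\cC(\bg)^{-1}$. The data can determine $\ginv$ only up to a scalar and a cyclic shift.

\subsection{A Subsampled Quartic Loss on the Sphere}

The nonconvex methods of \cite{LB,QLZ,SC} look for a unit vector $\bh$ that makes the outputs $\cC(\by_i)\bR\bh$ sparse. Here
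\begin{equation}\label{eq:R}
\bR=\Big[\frac1{\theta np}\sum_{i=1}^p\cC(\by_i)^\top\cC(\by_i)\Big]^{-1/2}
\end{equation}
is a pre-conditioner and $\theta$ is the density of the inputs. These works measure sparsity by the $\ell_4$ norm, the Huber function and the $\log\cosh$ function, respectively. We keep the sphere and the pre-conditioner, and change the measure of sparsity.

Let $\omega=e^{2\pi\mathrm i/n}$ and $\hat w_k=\sum_tw_t\omega^{-kt}$, with all indices in $\Z_n$. The Fourier coefficients of the \emph{squared} signal are
\begin{equation}\label{eq:E}
\cE_s(\bw)=\sum_tw_t^2\,\omega^{-st}=\frac1n\sum_k\hat w_k\hat w_{s-k}.
\end{equation}
By Parseval's identity, $\|\bw\|_4^4=\frac1n\sum_s|\cE_s(\bw)|^2$. We discard almost all terms of this sum and retain a list $S$ of $m=O(\log n)$ nonzero frequencies. Put $\beta=3(1-\theta)/\theta$. We minimize
\begin{equation}\label{eq:loss}
f(\bh)=\frac\lambda n\sum_k|\hat h_k|^4-\frac1{\beta m}\sum_{s\in S}\bigg[\frac1{\theta^2np}\sum_{i=1}^p\big|\cE_s\big(\cC(\by_i)\bR\bh\big)\big|^2-\frac2n\sum_k|\hat h_k\hat h_{s-k}|^2\bigg]
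\end{equation}
subject to $\|\bh\|_2=1$. The last sum removes the contribution that Gaussian inputs would make. The first sum has a small weight $\lambda$ and discourages peaks in the spectrum of $\bh$.

\subsection{Global Geometry and Manifold Gradient Descent}

Write $\cP(\bx)=\bx/\|\bx\|_2$, and let $\partial f$ be the Riemannian gradient. Manifold gradient descent (MGD) with step size $\eta$ iterates the map
\begin{equation}\label{eq:mgd}
G(\bh)=\cP\big(\bh-\eta\,\partial f(\bh)\big).
\end{equation}
Shi and Chi \cite{SC} showed that MGD on their loss, with $O(\log n)$ random initializations, recovers the filter from about $n^{4.5}$ channels. They left open whether fewer channels suffice and whether restarts can be avoided. They also noted that a direct analysis of the whole sphere would raise their sample size. For the loss \eqref{eq:loss}, the whole sphere turns out to be benign at a far smaller sample size.

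\begin{theorem}[Informal]
Let the filter be invertible and the inputs Bernoulli-Gaussian with density $\theta\in[1/n,1/2]$. If $p\ge n\theta\,\mathrm{polylog}(n)$, then with high probability every local minimizer of $f$ on the sphere gives an accurate estimate of the inverse filter. Moreover, MGD converges to such an estimate from one random initialization.
\end{theorem}

Discarding frequencies helps for the following reason. Away from the solutions, we obtain negative curvature from a single frequency in $S$, which has weight $1/m$ in the loss. The sampling error has size about $\sqrt{n\theta/p}$ at each frequency, and our bound for the averaged error is the same. The curvature thus exceeds the error once $p$ is about $n\theta m^2$, so $m$ should be small. Logarithmically many frequencies are still enough to distinguish all $n$ positions.

\subsection{Paper Organization and Notation}

Section~\ref{sec:main} states the results and compares them with earlier ones. Section~\ref{sec:analysis} reduces them to six lemmas. Sections~\ref{sec:related} and~\ref{sec:disc} cover related work and open questions, and the appendices complete all proofs.

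Vectors and matrices are in boldface, $\be_t$ is a standard basis vector, $\odot$ is the entrywise product, and $\bx^2=\bx\odot\bx$. The operator norm is $\|\cdot\|$. On the frequency side we use
\[
\|\bz\|_{L^r}=\Big(\frac1n\sum_k|z_k|^r\Big)^{1/r},\qquad\langle\bz,\bz'\rangle=\frac1n\bz^{\mathsf H}\bz',
\]
so that $\|\hat\bx\|_{L^2}=\|\bx\|_2$. At a unit vector $\bh$, with $\bPi=\bI-\bh\bh^\top$, the Riemannian gradient and Hessian are $\partial f=\bPi\nabla f$ and $\partial^2f=\bPi(\nabla^2f-(\bh^\top\nabla f)\bI)\bPi$. We set $\ell=\log(np)$. The letters $c,C$ stand for positive universal constants, and $n$ is assumed to exceed a universal constant.

\section{Main Results}\label{sec:main}

The input model is that of \cite{QLZ,SC}.

\begin{definition}[Bernoulli-Gaussian model]
We write $\bx\sim\mathrm{BG}(\theta)$ if the entries of $\bx$ are independent, each being standard Gaussian with probability $\theta$ and zero otherwise. The inputs in \eqref{eq:model} are independent $\mathrm{BG}(\theta)$ vectors.
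\end{definition}

\begin{definition}[Separating frequencies]
A list $S$ of $m=\lceil16\log n\rceil$ nonzero elements of $\Z_n$, with repetitions allowed, is separating if
\begin{equation}\label{eq:sep}
K(t):=\frac1m\sum_{s\in S}\cos(2\pi st/n)\le\frac12\qquad\text{for all }t\ne0.
\end{equation}
\end{definition}

Such lists are easy to find by random sampling, as in \cite{AR}. Draw the elements independently and uniformly from $\Z_n\setminus\{0\}$. Each cosine in \eqref{eq:sep} then has mean $-1/(n-1)$, so Hoeffding's inequality shows that \eqref{eq:sep} fails with probability at most $ne^{-m/8}\le1/n$. One fast Fourier transform checks the condition. From now on we fix a separating list and put
\begin{equation}\label{eq:par}
\lambda=\frac{2^{-16}}m,\qquad\nu=\frac{(n\theta+\ell)^2}{n\theta(1-\theta)^2},\qquad\alpha=\sqrt{\frac{\nu\ell^3}p}.
\end{equation}
For $\ell/n\le\theta\le1/2$, the parameter $\nu$ has the order of $n\theta$, the expected number of spikes in one input.

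We measure the quality of $\bh$ by
\[
\err(\bh)=\min_{t\in\Z_n,\ \pm}\|\cC(\bg)\bR\bh\pm\be_t\|_2 .
\]
The estimate $\bR\bh$ is then within $\err(\bh)/\sigma_{\min}(\cC(\bg))$ of a signed shift of $\ginv$. The same factor $1/\sigma_{\min}(\cC(\bg))$ appears in \cite[Corollary 1]{SC}.

\subsection{Geometry of the Empirical Loss}

Let $\bU=\cC(\bg)(\cC(\bg)^\top\cC(\bg))^{-1/2}$, an orthogonal circulant matrix. We split the unit sphere into a far region and a near region,
\[
\cQ_1=\{\bh:\|\bU\bh\|_\infty^2<3/4\},\qquad\cQ_2=\{\bh:\|\bU\bh\|_\infty^2\ge3/4\}.
\]

\begin{theorem}[Global geometry]\label{thm:geometry}
Let $\cC(\bg)$ be invertible, let $\theta\in(0,1)$, and suppose that
\begin{equation}\label{eq:sample}
p\ge C\nu\ell^4
\end{equation}
for a sufficiently large $C$. With probability at least $1-(np)^{-8}$, the matrix $\bR$ is well defined and
\begin{subequations}
\begin{align}
\|\partial f(\bh)\|_2\ge\lambda\quad\text{or}\quad\lambda_{\min}(\partial^2f(\bh))\le-\lambda&\qquad\text{for all }\bh\in\cQ_1,\label{eq:far}\\
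\err(\bh)\le C'\big(\|\partial f(\bh)\|_2+\alpha\big)&\qquad\text{for all }\bh\in\cQ_2,\label{eq:near}
\end{align}
\end{subequations}
where $C'$ is a universal constant.
\end{theorem}

We note three consequences.
\begin{itemize}
\item Every critical point with a positive semidefinite Hessian has error $O(\alpha)$. In particular, this holds for every local minimizer.
\item Every critical point in the far region is a strict saddle, with negative curvature of order at least $1/\log n$.
\item For $\theta\in[1/n,1/2]$, condition \eqref{eq:sample} holds once $p\ge C(n\theta+\log^2n)\log^4n$. The condition number of the filter plays no role.
\end{itemize}

\subsection{Convergence Guarantees of MGD}

We treat both the plain iteration \eqref{eq:mgd} and Algorithm~\ref{alg}, which adds a tiny random perturbation once every $T$ steps. With fast Fourier transforms, a step costs $O(np\log n)$ operations.

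\begin{algorithm}[ht]
\caption{MGD with periodic perturbations}\label{alg}
\KwIn{The loss $f$, a step size $\eta$, and an accuracy $\epsilon\in(0,1)$.}
Set $T=\lceil30\log n/(\eta\lambda)\rceil$ and $\Delta=T^{-3}$, and draw $\bh$ uniformly from the sphere\;
\While{true}{
Draw $\bzeta\sim\mathcal N(\bm0,(\Delta/n)^2\bI)$\;
Obtain $\bh'$ by $T$ steps of \eqref{eq:mgd} from $\cP(\bh+\bzeta)$\;
If $f(\bh')\le f(\bh)-\Delta$, set $\bh\leftarrow\bh'$; otherwise leave the loop\;
}
Obtain $\bh^\star$ by $\lceil80\eta^{-1}\log(1/\epsilon)\rceil$ steps of \eqref{eq:mgd} from $\bh$\;
\KwOut{The vector $\bh^\star$ and the estimate $\bR\bh^\star$ of the inverse filter.}
\end{algorithm}

\begin{theorem}[Convergence from one random initialization]\label{thm:mgd}
Under the assumptions of Theorem~\ref{thm:geometry}, let $\eta=c_1/\sqrt n$, where $c_1$ is a sufficiently small universal constant. Each of the following holds with probability at least $1-n^{-7}$.
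\begin{enumerate}
\item[(a)] The unperturbed iteration \eqref{eq:mgd}, started at one uniformly random point, converges to a point $\bh^{(\infty)}$ with $\err(\bh^{(\infty)})\le C\alpha$.
\item[(b)] Algorithm~\ref{alg} stops after $O\big(n^2\log^8n+\sqrt n\log(1/\epsilon)\big)$ steps, and $\err(\bh^\star)\le C(\alpha+\epsilon)$.
\end{enumerate}
\end{theorem}

The remaining error can be removed by the rounding program of \cite{SQW,QLZ}, at the cost of two more logarithmic factors.

\begin{corollary}[Exact recovery]\label{cor:exact}
Let $\cC(\bg)$ be invertible, $\theta\in[1/n,1/2]$ and $p\ge C\nu\ell^6$. Run Algorithm~\ref{alg} with $\epsilon=\alpha$, and let $\by_1',\dots,\by_p'$ be $p$ further independent channels. With probability at least $1-2n^{-7}$, the linear program
\begin{equation}\label{eq:lp}
\min_{\bh\in\R^n}\ \sum_{i=1}^p\|\cC(\by_i')\bR\bh\|_1\quad\text{s.t.}\quad\bh^\top\bh^\star=1
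\end{equation}
has a unique solution $\bh$, and $\bR\bh$ is a nonzero multiple of a cyclic shift of $\ginv$.
\end{corollary}

\subsection{Comparisons to Existing Approaches}

Table~\ref{tab} lists the guarantees known to us for general invertible filters at constant density. The linear program of Wang and Chi \cite{WC} needs only $O(n\log^4n)$ channels, but its guarantee is for $\theta=O(n^{-1/2})$ and filters close to a spike.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
&Loss&Region analyzed&Channels&Iterations\\
\midrule
Li and Bresler \cite{LB}&$\ell_4$&whole sphere&$n^9$&$\mathrm{poly}(n)$, perturbed\\
Qu, Li and Zhu \cite{QLZ}&Huber&$2n$ basins&$n^5$&$n^4$\\
Shi and Chi \cite{SC}&$\log\cosh$&$2n$ basins&$n^{4.5}$&$n^{4.5}$\\
This paper&\eqref{eq:loss}&whole sphere&$n$&$n^2$, perturbed\\
\bottomrule
\end{tabular}
\caption{Guarantees for constant $\theta$ and $\kappa$, with logarithmic factors omitted. The inputs in \cite{LB} are Bernoulli-Rademacher.}\label{tab}
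\end{table}

The closest result is \cite[Corollary 1]{SC}. Up to logarithmic factors, it requires $\theta<1/3$ and $p\gtrsim\kappa^8n^{4.5}/\theta^4$, and it gives error $\kappa^4\theta^{-2}\sqrt{n/p}$. For $\theta\in[1/n,1/2]$, our corresponding bounds are $p\gtrsim n\theta$ and error $\sqrt{n\theta/p}$. Our theorems also cover every fixed density below one and need no restarts.

In two respects \cite{SC} proves something that we do not. Its iteration bound needs no perturbations, whereas Theorem~\ref{thm:mgd}(a) gives no rate. It also shows that each basin contains exactly one local minimizer, whereas we show that all local minimizers are accurate.

\section{Overview of the Analysis}\label{sec:analysis}

\subsection{Proof Outline of Theorem~\ref{thm:geometry}}\label{sec:outline1}

The proof has one probabilistic step and two deterministic ones. For $\bq\in\R^n$, let $\bv_s(\bq)\in\mathbb C^n$ have entries $\hat q_k\hat q_{s-k}$. Let $\bK$ be the matrix with entries $K(t-t')$, and set
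\[
N(\bq)=\|\hat\bq\|_{L^4}^4,\qquad\Phi(\bq)=\frac1m\sum_{s\in S}|\cE_s(\bq)|^2=(\bq^2)^\top\bK\bq^2.
\]
On the sphere, $N\ge1$ and $0\le\Phi\le1$. Both functions equal one at $\pm\be_t$. The first lemma shows that $f$ is a rotated copy of $\lambda N-\Phi$, up to a structured error.

\begin{lemma}[Decomposition of the loss]\label{lem:decomp}
Assume \eqref{eq:sample}. With probability at least $1-(np)^{-8}$, the following holds for $\tau=C\ell\sqrt{\nu/p}$. First, $\cC(\bg)\bR=\bD\bU$ for a symmetric circulant matrix $\bD$ with $\|\bD-\bI\|\le\tau$. Second, there are Hermitian matrices $\bE_s$ with $\|\bE_s\|\le\tau$ such that, for all $\bq\in\R^n$,
\begin{equation}\label{eq:F}
F(\bq):=f(\bU^\top\bq)=\lambda N(\bq)-\Phi(\bq)-\Psi(\bq),\qquad\Psi(\bq)=\frac1m\sum_{s\in S}\langle\bv_s(\bq),\bE_s\bv_s(\bq)\rangle.
\end{equation}
\end{lemma}

Since $m\le C\ell$, a large enough constant in \eqref{eq:sample} ensures
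\begin{equation}\label{eq:tau}
\tau\le\lambda/1000,\qquad\tau^2/\lambda\le C\alpha^2 .
\end{equation}
Lemmas~\ref{lem:far}--\ref{lem:escape} assume only \eqref{eq:sep}, \eqref{eq:F} and \eqref{eq:tau}.

The bound $|\Psi|\le\tau N$ does not make the error uniformly small, because $N$ can be as large as $n$. We therefore test the Hessian only along directions $\bphi\odot\bq$ with $\|\hat\bphi\|_{L^1}$ of constant size. Along these, the error has curvature $O(\tau N)$. When $N$ is bounded, $\Phi$ supplies more negative curvature than this. When $N$ is large, the penalty does.

\begin{lemma}[The far region]\label{lem:far}
If $\|\bq\|_2=1$, $\|\bq\|_\infty^2<3/4$ and $\|\partial F(\bq)\|_2<\lambda$, then $\lambda_{\min}(\partial^2F(\bq))\le-\lambda$.
\end{lemma}

Near a solution we track the distance to it together with the flatness of the spectrum, through
\[
\cV(\bq)=1-\|\bq\|_\infty^2+\lambda\,(N(\bq)-1).
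\]

\begin{lemma}[The near region]\label{lem:near}
Every unit vector $\bq$ satisfies
\begin{equation}\label{eq:value}
\tfrac14\cV(\bq)-C\tau^2/\lambda\le F(\bq)-F(\be_0)\le5\cV(\bq)+C\tau^2/\lambda.
\end{equation}
If in addition $\|\bq\|_\infty^2\ge3/4$, then
\begin{equation}\label{eq:eb}
\cV(\bq)\le4\|\partial F(\bq)\|_2^2+C\tau^2/\lambda.
\end{equation}
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:B}, and they imply Theorem~\ref{thm:geometry}. Indeed, the isometry $\bq=\bU\bh$ turns Lemma~\ref{lem:far} into \eqref{eq:far}. Moreover,
\begin{equation}\label{eq:errV}
\err(\bh)\le\|\bD-\bI\|+\sqrt{2-2\|\bq\|_\infty}\le\tau+\sqrt{2\cV(\bq)},
\end{equation}
so \eqref{eq:eb} and \eqref{eq:tau} give \eqref{eq:near}.

\subsection{Proof Outline of Theorem~\ref{thm:mgd}}\label{sec:outline2}

The update rule, the initialization and the perturbations are unaffected by an orthogonal change of variables. We may therefore work with $F$, and $G$ now denotes the map \eqref{eq:mgd} for $F$. The penalty keeps the iterates in the set $\cL=\{\bq:\|\bq\|_2=1,\ F(\bq)<2\}$, where the Hessian has norm $O(\sqrt n)$.

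\begin{lemma}[Descent]\label{lem:descent}
A uniformly random unit vector satisfies $F\le1$ with probability at least $1-2e^{-c\sqrt n}$. For every $\bq\in\cL$,
\begin{equation}\label{eq:descent}
\|G(\bq)-\bq\|_2\le\eta\|\partial F(\bq)\|_2,\qquad F(G(\bq))\le F(\bq)-\tfrac\eta2\|\partial F(\bq)\|_2^2 .
\end{equation}
Furthermore, the differential of $G:\cL\to\cL$ is invertible at every point.
\end{lemma}

The next lemma adapts the coupling argument of Jin et al.\ \cite{Jin} to the sphere. General manifolds are treated in \cite{CB}.

\begin{lemma}[Escape]\label{lem:escape}
Let $\bq$ be a unit vector with $F(\bq)\le1$, and suppose that $\|\partial F(\bq)\|_2\ge\lambda$ or $\lambda_{\min}(\partial^2F(\bq))\le-\lambda$. Then one round of the loop in Algorithm~\ref{alg}, started at $\bq$, lowers $F$ by at least $\Delta$, except with probability at most $T^3n^{-14}+e^{-n/2}$.
\end{lemma}

Hence the loop ends in the near region, where Lemma~\ref{lem:near} gives linear convergence down to the statistical error. Appendix~\ref{app:C} has the details.

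\subsection{Proof Outline of Corollary~\ref{cor:exact}}\label{sec:outline3}

Let $\bx_i'$ be the inputs of the additional channels. For $\bw\perp\be_0$, define
\[
Z(\bw)=\sum_{i=1}^p\ \sum_{t:\,x'_{i,t}=0}\big|(\bx_i'\circledast\bw)_t\big|.
\]
This is the cost that a deviation $\bw$ incurs outside the supports. The following lemma, proved by the golfing scheme of Gross \cite{Gross}, shows that it outweighs any gain on the supports.

\begin{lemma}[Cost outside the supports]\label{lem:golf}
Under the assumptions of Corollary~\ref{cor:exact}, fix $I\subseteq\{1,\dots,p\}$ with $|I|\ge p/3$. Let $\bb\perp\be_0$ be independent of $\{\bx_i'\}_{i\in I}$. With probability at least $1-(np)^{-10}$, every nonzero $\bw\perp\be_0$ satisfies
\[
Z(\bw)>0,\qquad|\bb^\top\bw|\le\frac{C\ell^{3/2}\|\bb\|_2}{np\theta}\,Z(\bw).
\]
\end{lemma}

Appendix~\ref{app:D} proves the lemma and deduces the corollary.

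\section{Further Related Work}\label{sec:related}

\paragraph{Fourth-order criteria.} The $\ell_4$ objective goes back to Wiggins \cite{Wig}. Buzzoni, Antoni and D'Elia \cite{BAD} use selected Fourier coefficients of the squared output to deconvolve cyclostationary machine vibrations. There the frequencies are tuned to a periodic variation of the input power. Our inputs are stationary, so the information lies in the variance of these coefficients, and the frequencies are chosen without reference to the data. Aizenbud, Landa and Shkolnisky \cite{ALS} observed, in multi-reference factor analysis, that products of Fourier coefficients at a fixed stride have a covariance with a rank-one signal part. They extract it by an eigenvector computation. Identity \eqref{eq:Sigma} below is the analogue for our model.

\paragraph{Provable blind deconvolution.} The convex program of Sun and Donoho \cite{SD} refines a rough initial filter. Wang et al.\ \cite{WGY} analyze second-order stationary points when all channels share one support, which is a different input model. Penalties that enforce incoherence, as our term $\lambda N$ does, appear in single-channel deconvolution \cite{LLSW} and in the global analysis of matrix completion \cite{GLM}.

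\paragraph{Designing losses for gradient methods.} Smoothing the loss is known to reduce the data needed by gradient methods in tensor PCA \cite{BCR}, single-index models \cite{DNGL} and independent component analysis \cite{RBG}. Our loss has the same aim. It uses the convolutional structure in place of smoothing, and it yields a statement about all critical points of one fixed empirical objective.

\section{Discussions}\label{sec:disc}

With the loss \eqref{eq:loss}, MSBD has a benign global landscape as soon as the number of channels exceeds the number of spikes per channel by a polylogarithmic factor. Several questions remain.
\begin{itemize}
\item \emph{A rate without perturbations.} A strict saddle property alone does not give a polynomial iteration bound \cite{Du}. A rate in Theorem~\ref{thm:mgd}(a) would need more information about the trajectory.
\item \emph{Entrywise losses.} Our results do not determine how many channels the Huber and $\log\cosh$ losses require.
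\item \emph{Fewer channels.} The experiments in \cite{QLZ,SC} succeed with $p<n$. We prove no lower bound, and we have not optimized the constants or the logarithmic factors.
\end{itemize}

\appendix

\section{Prerequisites}\label{app:A}

\subsection{Useful Concentration Inequalities}

Put $k_*=n\theta+\ell$. Condition \eqref{eq:sample} implies $1/\theta\le np$. By Jensen's inequality, $\bx\sim\mathrm{BG}(\theta)$ therefore satisfies
\begin{equation}\label{eq:crude}
\E(\|\bx\|_2^2/\theta)^4\le105\,n^4\theta^{-3}\le(np)^8.
\end{equation}

\begin{fact}\label{fact:good}
For $\bx\sim\mathrm{BG}(\theta)$, the event
\[
\mathcal G=\big\{\|\bx\|_0\le Ck_*,\quad\|\bx\|_2^2\le Ck_*,\quad\|\cC(\bx)\|^2=\|\hat\bx\|_\infty^2\le C\ell k_*\big\}
\]
has probability at least $1-(np)^{-40}$. For each fixed $\bb$, the same probability bound holds for the event $\|\cC(\bx)\bb\|_\infty\le C\sqrt\ell\,\|\bb\|_2$.
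\end{fact}

\begin{proof}
The Chernoff bound controls $\|\bx\|_0$. Given the support, $\|\bx\|_2^2$ is chi-squared with $\|\bx\|_0$ degrees of freedom. The real and imaginary parts of $\hat x_k$ are then centered Gaussian with variance at most $\|\bx\|_0$, and the entries of $\cC(\bx)\bb$ are centered Gaussian with variance at most $\|\bb\|_2^2$. The usual tail bounds and a union bound finish the proof.
\end{proof}

\begin{lemma}[Truncated Bernstein inequality]\label{lem:bern}
Let $\bY=\bY(\bx)$ be a matrix with at most $n$ rows and columns. Suppose that $\E\|\bY\|^2\le(np)^{20}$, and that $\|\bY\|\le B$ on $\mathcal G$, where $B\ge1$. Set $\sigma^2=B\|\E\bY\|$ if $\bY$ is always positive semidefinite, and $\sigma^2=B^2$ otherwise. For $p'\le p$ independent inputs, with probability at least $1-(np)^{-12}$,
\[
\Big\|\frac1{p'}\sum_{i=1}^{p'}\bY(\bx_i)-\E\bY\Big\|\le C\Big(\sigma\sqrt{\ell/p'}+B\ell/p'\Big).
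\]
\end{lemma}

\begin{proof}
We use \cite[Theorem 1.6]{Tropp}. For independent centered $d_1\times d_2$ matrices $\bm Z_i$ with $\|\bm Z_i\|\le b$, it states that
\[
\mathbb P\Big(\Big\|\sum_i\bm Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(\frac{-t^2}{2v+2bt/3}\Big),
\]
where $v$ is the larger of $\|\sum_i\E\bm Z_i\bm Z_i^{\mathsf H}\|$ and $\|\sum_i\E\bm Z_i^{\mathsf H}\bm Z_i\|$. Apply this to centered copies of $\bY1_{\mathcal G}$, for which $b=2B$ and $v\le p'\sigma^2$. With probability at least $1-p(np)^{-40}$, no sample is truncated. By Cauchy--Schwarz, truncation moves the mean by at most $(np)^{-10}\le B\ell/p'$.
\end{proof}

In each application below, $\|\bY\|\le2n(1+\|\bx\|_2^2/\theta)^2$. The moment hypothesis thus follows from \eqref{eq:crude}.

\subsection{Technical Facts}

For a homogeneous quartic polynomial $Q$, let $Q[\cdot,\cdot,\cdot,\cdot]$ be its symmetric four-linear form. The forms of $N$, $\Psi$ and $\Phi$ arise by symmetrizing the expressions that define them. H\"older's inequality and $|K|\le1$ give
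\begin{subequations}\label{eq:multi}
\begin{align}
|N[\ba_1,\ba_2,\ba_3,\ba_4]|&\le\|\hat\ba_1\odot\hat\ba_2\odot\hat\ba_3\odot\hat\ba_4\|_{L^1}\le\textstyle\prod_j\|\hat\ba_j\|_{L^4},\label{eq:multiN}\\
|\Psi[\ba_1,\ba_2,\ba_3,\ba_4]|&\le\tau\textstyle\prod_j\|\hat\ba_j\|_{L^4},\\
|\Phi[\ba_1,\ba_2,\ba_3,\ba_4]|&\le\textstyle\prod_j\|\ba_j\|_2 .
\end{align}
\end{subequations}
We also use
\begin{equation}\label{eq:young}
\|\hat\ba\|_{L^4}\le n^{1/4}\|\ba\|_2,\qquad\|\hat{\bphi\odot\ba}\|_{L^4}\le\|\hat\bphi\|_{L^1}\|\hat\ba\|_{L^4},
\end{equation}
the second bound being Young's inequality. A sinusoid $\chi_t=\cos(2\pi st/n+\varphi)$ with $s\in\Z_n$ has $\|\hat{\bm\chi}\|_{L^1}\le1$, and so does the all-ones vector $\bm1$.

The following two results are needed only for Theorem~\ref{thm:mgd}(a).

\begin{fact}[{\cite[Theorem 3.2]{AMA}}]\label{fact:ama}
Let $H:\R^n\to\R$ be analytic and let $(\bx_k)$ be a bounded sequence. Suppose that, for some $c>0$ and all $k$,
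\[
H(\bx_k)-H(\bx_{k+1})\ge c\|\nabla H(\bx_k)\|_2\|\bx_{k+1}-\bx_k\|_2,
\]
and that $H(\bx_{k+1})=H(\bx_k)$ implies $\bx_{k+1}=\bx_k$. Then $(\bx_k)$ converges.
\end{fact}

\begin{fact}[{\cite[Theorem 2]{Lee}}]\label{fact:lee}
Let $G$ be a $C^1$ map from a manifold to itself whose differential is everywhere invertible. Call a fixed point unstable if the differential there has an eigenvalue of modulus greater than one. The set of points whose orbits converge to an unstable fixed point has measure zero.
\end{fact}

\section{Proofs for Section~\ref{sec:outline1}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:decomp}}

Write $\tau_0=\ell\sqrt{\nu/p}$, which is small by \eqref{eq:sample}.

\paragraph{The pre-conditioner.} The matrix $\cC(\bx)^\top\cC(\bx)/(n\theta)$ has mean $\bI$. On $\mathcal G$, its norm is at most $C\ell k_*/(n\theta)\le C\ell\nu(1-\theta)^2$. By Lemma~\ref{lem:bern}, its empirical mean $\bm\Gamma$ satisfies $\|\bm\Gamma-\bI\|\le C(1-\theta)\tau_0$. Hence $\bD=\bm\Gamma^{-1/2}$ is a symmetric circulant matrix with
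\begin{equation}\label{eq:D}
\|\bD-\bI\|\le C(1-\theta)\tau_0 .
\end{equation}
Circulant matrices commute, so \eqref{eq:R} gives $\cC(\bg)\bR=\bD\bU$ exactly. Let $d_k>0$ be the eigenvalue of $\bD$ at frequency $k$, and put $\bW_s=\mathrm{diag}(d_kd_{s-k})$.

\paragraph{The data term.} Let $\ba_s(\bx)=\bv_s(\bx)/(n\theta)$ and $\bq=\bU\bh$. Since $\cC(\by_i)\bR\bh=\bx_i\circledast\bD\bq$, formula \eqref{eq:E} gives $\cE_s(\cC(\by_i)\bR\bh)=\theta\,\ba_s(\bx_i)^\top\bW_s\bv_s(\bq)$. Therefore
\begin{equation}\label{eq:data}
\frac1{\theta^2np}\sum_{i=1}^p|\cE_s(\cC(\by_i)\bR\bh)|^2=\langle\bv_s(\bq),\bW_s\bM_s\bW_s\bv_s(\bq)\rangle,\qquad\bM_s=\frac1p\sum_{i=1}^p\overline{\ba_s(\bx_i)}\,\ba_s(\bx_i)^\top .
\end{equation}

\paragraph{Its mean.} The entries of $\bx/\sqrt\theta$ are independent and centered, with variance one and fourth cumulant $\beta$. The $(k,l)$ entry of $\bSigma_s=\E\bM_s$ is
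\[
(n\theta)^{-2}\,\E[\hat x_{-k}\,\hat x_{k-s}\,\hat x_l\,\hat x_{s-l}].
\]
Expand this moment in cumulants. The three pairings contribute $1\{s=0\}$, $1\{k=l\}$ and $1\{k+l=s\}$, and the fourth cumulant contributes $\beta/n$. As $s\neq0$,
\begin{equation}\label{eq:Sigma}
\bSigma_s=\bI+\bm J_s+\frac\beta n\bm1\bm1^\top,
\end{equation}
where $\bm J_s$ is the permutation matrix of $k\mapsto s-k$. In particular, $\|\bSigma_s\|\le2+\beta\le3/\theta$. Since $\bm J_s\bv_s(\bq)=\bv_s(\bq)$,
\begin{equation}\label{eq:mean}
\langle\bv_s(\bq),\bSigma_s\bv_s(\bq)\rangle=2\|\bv_s(\bq)\|_{L^2}^2+\beta|\cE_s(\bq)|^2 .
\end{equation}
Also $|\hat q_k|=|\hat h_k|$ for all $k$. Substituting \eqref{eq:data} and \eqref{eq:mean} into \eqref{eq:loss} now yields \eqref{eq:F}, with
\[
\bE_s=\beta^{-1}(\bW_s\bM_s\bW_s-\bSigma_s).
\]

\paragraph{Its fluctuation.} We always have $\|\ba_s(\bx)\|_2\le\|\ba_s(\bx)\|_1\le\|\bx\|_2^2/\theta$. On $\mathcal G$,
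\[
\|\ba_s(\bx)\|_2^2\le\frac{\|\hat\bx\|_\infty^2\cdot n\|\bx\|_2^2}{(n\theta)^2}\le\frac{C\ell k_*^2}{n\theta^2}=:B.
\]
By \eqref{eq:par}, $B\le C\ell\nu\beta$ and $B\|\bSigma_s\|\le C\ell\nu\beta^2$. Lemma~\ref{lem:bern} gives $\|\bM_s-\bSigma_s\|\le C\beta(\tau_0+\tau_0^2)$. Combining this with \eqref{eq:D} and $\|\bSigma_s\|/\beta\le1/(1-\theta)$, we obtain
\[
\|\bE_s\|\le\frac C\beta\Big(\|\bM_s-\bSigma_s\|+\|\bW_s-\bI\|\,\|\bSigma_s\|\Big)\le C\tau_0 .
\]
A union bound over the $m+1$ uses of Lemma~\ref{lem:bern} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:far}}

Regard $\brho=\bq^2$ as a probability distribution on $\Z_n$, and write $N=N(\bq)$. For a real vector $\bphi\perp\brho$, consider the curve
\[
\bq(a)=\bq\odot\sqrt{\bm1+2a\bphi},
\]
where the square root is entrywise and $|a|$ is small. The curve lies on the sphere. At $a=0$, its velocity is $\bxi=\bphi\odot\bq$ and its acceleration is $-\bphi^2\odot\bq$.

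The second derivative at $a=0$ of a quartic $Q$ along this curve is
\[
Q''=12Q[\bq,\bq,\bxi,\bxi]-4Q[\bq,\bq,\bq,\bphi^2\odot\bq].
\]
Thus \eqref{eq:multi} and \eqref{eq:young} give
\begin{equation}\label{eq:second}
|N''|\le16\|\hat\bphi\|_{L^1}^2N,\qquad|\Psi''|\le16\tau\|\hat\bphi\|_{L^1}^2N.
\end{equation}
The vector $\bq(a)^2=\brho+2a\,\bphi\odot\brho$ is affine in $a$, so $\Phi''=8(\bphi\odot\brho)^\top\bK(\bphi\odot\brho)$. By the chain rule, $F''=\bxi^\top\partial^2F(\bq)\bxi-\partial F(\bq)^\top(\bphi^2\odot\bq)$. Hence
\begin{equation}\label{eq:curv}
\bxi^\top\partial^2F(\bq)\bxi=\partial F(\bq)^\top(\bphi^2\odot\bq)+\lambda N''-\Psi''-\frac8m\sum_{s\in S}\Big|\sum_t\phi_t\rho_t\omega^{-st}\Big|^2 .
\end{equation}

\paragraph{Case 1: $N\le16$.} By \eqref{eq:sep} and $\|\brho\|_2^2\le\|\brho\|_\infty<3/4$,
\[
\Phi(\bq)\le\|\brho\|_2^2+\tfrac12(1-\|\brho\|_2^2)\le\tfrac78 .
\]
So some $s\in S$ has $|\cE_s(\bq)|^2\le7/8$. Under $\brho$, the variances of $\cos(2\pi st/n)$ and $\sin(2\pi st/n)$ sum to $1-|\cE_s(\bq)|^2\ge1/8$. Let $\bm\chi$ be one of these two functions with variance at least $1/16$, and take $\bphi=\bm\chi-(\brho^\top\bm\chi)\bm1$. Then $\|\bphi\|_\infty\le2$, $\|\hat\bphi\|_{L^1}\le2$ and $\|\bxi\|_2\le1$.

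Up to sign, the real or the imaginary part of $\sum_t\phi_t\rho_t\omega^{-st}$ equals the variance of $\bm\chi$. The last term in \eqref{eq:curv}, including its sign, is therefore at most $-8/(256m)=-2048\lambda$. With \eqref{eq:second}, this gives
\[
\bxi^\top\partial^2F(\bq)\bxi\le4\lambda+1024(\lambda+\tau)-2048\lambda\le-\lambda,
\]
which proves the claim in this case.

\paragraph{Case 2: $N>16$.} Let $\chi_t=\cos(2\pi jt/n+\varphi)$, where $j\in\Z_n$ and $\varphi\in[0,2\pi)$ are independent and uniform. Then $\E\bm\chi\bm\chi^\top=\bI/2$. Put $\bu=\brho/\|\brho\|_2$ and $\bphi=(\bI-\bu\bu^\top)\bm\chi$. Since $\|\hat\bu\|_{L^1}\le\|\hat\bu\|_{L^2}=1$,
\[
\E\bphi\bphi^\top=\tfrac12(\bI-\bu\bu^\top),\qquad\E\|\hat\bphi\|_{L^1}^2\le\E(1+|\bu^\top\bm\chi|)^2\le3.
\]
The first identity has two consequences.
\begin{itemize}
\item For every $k$, $\E|\hat\xi_k|^2\le1/2$. Hence $\E\|\bxi\|_2^2\le1/2$, and $\E N[\bq,\bq,\bxi,\bxi]\le1/2$ by \eqref{eq:multiN}.
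\item We have $\E[\bphi^2\odot\bq]=\frac12(\bq-\bu^2\odot\bq)$, a vector of norm at most $1/2$. Every Fourier coefficient of $\bu^2\odot\bq$ has modulus at most $\sum_tu_t^2|q_t|\le1$. By \eqref{eq:multiN} and Cauchy--Schwarz,
\[
|N[\bq,\bq,\bq,\bu^2\odot\bq]|\le\|\hat\bq\|_{L^3}^3\le\sqrt N .
\]
\end{itemize}
It follows that $\E N''\le6-2N+2\sqrt N\le-N$. By \eqref{eq:second}, $\E|\Psi''|\le48\tau N\le\lambda N/2$. Drop the last term of \eqref{eq:curv}, which is nonpositive, and take expectations:
\[
\E\,\bxi^\top\partial^2F(\bq)\bxi\le\tfrac12\lambda-\tfrac12\lambda N\le-7\lambda .
\]
Since $\E\|\bxi\|_2^2\le1/2$, the smallest eigenvalue is at most $-\lambda$.\qed

\subsection{Proof of Lemma~\ref{lem:near}}

A signed shift of $\bq$ multiplies each $\bv_s(\bq)$ by a scalar of modulus one. It leaves $N$, $\Phi$ and $\Psi$ unchanged, so we may assume $q_0=\|\bq\|_\infty$. Put
\[
\bz=\hat\bq,\qquad\delta=1-q_0^2,\qquad A=\sqrt{N(\bq)-1}=\big\||\bz|^2-\bm1\big\|_{L^2}.
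\]
Then $\cV=\cV(\bq)=\delta+\lambda A^2$. Both $\sqrt\delta$ and $A$ are at most $\gamma:=\sqrt{\cV/\lambda}$. By Parseval's identity,
\[
\|\bz-q_0\bm1\|_{L^2}=\sqrt\delta,\qquad\|\bz-\bm1\|_{L^2}\le\sqrt{2\delta}.
\]
We use the tangent vector $\bxi=\be_0-q_0\bq$, which has $\|\bxi\|_2^2=\delta$ and $\hat\bxi=\bm1-q_0\bz$.

\paragraph{The error term.} For complex numbers $z,z'$, the product $|z||z'|$ lies between $|z|^2$ and $|z'|^2$. Also, the phase factor of $z$ is within $2|z-1|$ of $1$. Separating moduli and phases, we get
\[
|zz'-1|\le\big||z|^2-1\big|+\big||z'|^2-1\big|+2|z-1|+2|z'-1| .
\]
Consequently, $\bv_s=\bv_s(\bq)$ satisfies
\[
\|\bv_s-\bm1\|_{L^2}\le2A+4\sqrt{2\delta}\le8\gamma,\qquad\|\bv_s\|_{L^2}\le\sqrt{N(\bq)}\le1+\gamma.
\]
The derivative $\dot\bv_s$ of $\bv_s$ in the direction $\bxi$ has entries
\[
z_k+z_{s-k}-2q_0z_kz_{s-k}=(z_k-1)+(z_{s-k}-1)-2q_0(z_kz_{s-k}-1)+2(1-q_0).
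\]
As $1-q_0\le\delta\le\gamma$, this gives $\|\dot\bv_s\|_{L^2}\le21\gamma$. Now use $\bv_s(\be_0)=\bm1$ and $\|\bE_s\|\le\tau$ to obtain
\begin{equation}\label{eq:psi}
\max\big\{|\Psi(\bq)-\Psi(\be_0)|,\ |\nabla\Psi(\bq)^\top\bxi|\big\}\le42\tau(\gamma+\gamma^2)\le\tfrac18\cV+C\tau^2/\lambda .
\end{equation}
The last step uses $\lambda\gamma^2=\cV$, the bound $42\tau\le\lambda/16$, and $42\tau\gamma\le\lambda\gamma^2/16+C\tau^2/\lambda$.

\paragraph{Proof of \eqref{eq:value}.} With $\brho=\bq^2$, we have
\[
1-\Phi(\bq)=\sum_{t\ne t'}\rho_t\rho_{t'}\big(1-K(t-t')\big).
\]
Each factor $1-K(t-t')$ lies in $[1/2,2]$, and $\sum_{t\neq t'}\rho_t\rho_{t'}=1-\|\brho\|_2^2$ lies in $[\delta,2\delta]$. Hence $\delta/2\le1-\Phi(\bq)\le4\delta$. Now \eqref{eq:value} follows from \eqref{eq:psi} and the identity
\[
F(\bq)-F(\be_0)=\lambda A^2+\big(1-\Phi(\bq)\big)-\big(\Psi(\bq)-\Psi(\be_0)\big).
\]

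\paragraph{Proof of \eqref{eq:eb}.} Here $\delta\le1/4$. Write $\brho=(1-\delta)\be_0+\delta\brho'$, where $\brho'$ is a probability vector vanishing at $0$. Put $k_1=(\bK\brho')_0\le1/2$ and $k_2=\brho'^\top\bK\brho'\le1$. Since $\nabla\Phi(\bq)=4(\bK\brho)\odot\bq$,
\begin{align*}
\nabla\Phi(\bq)^\top\bxi=4q_0\big[(\bK\brho)_0-\Phi(\bq)\big]&=4q_0\delta\big[1-\delta-(1-2\delta)k_1-\delta k_2\big]\\
&\ge4q_0\delta(1-2\delta)(1-k_1)\ge q_0\delta .
\end{align*}
For the penalty, use $\frac1n\sum_kz_k=q_0$ and $\frac1n\sum_k|z_k|^2=1$ to find
\[
\nabla N(\bq)^\top\bxi=\frac4n\sum_k(|z_k|^2-1)\re(z_k-q_0)-4q_0A^2\le4A\sqrt\delta-4q_0A^2\le2\delta-A^2 .
\]
The last inequality holds because $q_0\ge\sqrt3/2$. Together with \eqref{eq:psi}, these bounds give
\[
-\partial F(\bq)^\top\bxi\ge(q_0-2\lambda)\delta+\lambda A^2-\tfrac18\cV-C\tau^2/\lambda\ge\tfrac12\cV-C\tau^2/\lambda .
\]
The left side is at most $\|\partial F(\bq)\|_2\sqrt{\cV}\le\|\partial F(\bq)\|_2^2+\cV/4$. Rearranging proves \eqref{eq:eb}.\qed

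\section{Proofs for Section~\ref{sec:outline2}}\label{app:C}

Define the polynomial $\bar F(\bx)=(3-2\|\bx\|_2^2)F(\bx)$. Since $F$ is homogeneous of degree four, at a unit vector $\bq$ with $\bPi=\bI-\bq\bq^\top$ we have
\[
\bar F=F,\qquad\nabla\bar F=\partial F,\qquad\bPi\,\nabla^2\bar F\,\bPi=\partial^2F .
\]
On the sphere, $0\le\Phi\le1$ and $|\Psi|\le\tau N$, so
\begin{equation}\label{eq:range}
\tfrac12\lambda N-1\le F\le2\lambda N .
\end{equation}
In particular, $\lambda N\le6$ on $\cL$. By \eqref{eq:young}, every $\bx$ within distance $n^{-1/4}$ of $\cL$ has $\|\bx\|_2\le2$ and $\lambda^{1/4}\|\hat\bx\|_{L^4}\le3$. At such points, \eqref{eq:multi} and \eqref{eq:young} give $\|\nabla^jF(\bx)\|\le Cn^{j/4}$ for $0\le j\le3$. The product rule then gives
\begin{equation}\label{eq:smooth}
\|\nabla^j\bar F(\bx)\|\le\Lambda n^{j/4},\qquad j=1,2,3,
\end{equation}
for a universal constant $\Lambda\ge1$. We take $c_1\le1/(100\Lambda)$.

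Extend $G$ to a neighborhood of the sphere by $G(\bx)=G(\cP(\bx))$. Writing $\bx'=\cP(\bx)$, its Jacobian is
\begin{equation}\label{eq:jac}
\mathrm DG(\bx)=\mathrm D\cP\big(\bx'-\eta\nabla\bar F(\bx')\big)\,\big(\bI-\eta\nabla^2\bar F(\bx')\big)\,\mathrm D\cP(\bx).
\end{equation}
Here $\mathrm D\cP(\bx)=(\bI-\bx'\bx'^\top)/\|\bx\|_2$. It satisfies $\|\mathrm D\cP(\bx)-\bPi\|\le C\|\bx-\bq\|_2$ whenever $\|\bx-\bq\|_2\le1/2$.

\subsection{Proof of Lemma~\ref{lem:descent}}

A uniform unit vector $\bq$ has $\E(\bw^\top\bq)^4\le3\|\bw\|_2^4/n^2$ for every real $\bw$. Applying this to the real and imaginary parts of $\hat q_k$ gives $\E N(\bq)\le3$. The function $N^{1/4}$ is $n^{1/4}$-Lipschitz by \eqref{eq:young}. Concentration of measure on the sphere therefore gives $N^{1/4}\le16$ with probability at least $1-2e^{-c\sqrt n}$. In that case $F\le2/m\le1$ by \eqref{eq:range}.

Now let $\bq\in\cL$ and $\bw=\partial F(\bq)$. By \eqref{eq:smooth}, $\eta\|\bw\|_2\le n^{-1/4}/100$. The point $\bq-\eta\bw$ has norm at least one, so $G(\bq)$ is its projection onto the unit ball. That projection is nonexpansive, which proves the first part of \eqref{eq:descent}. Taylor's theorem for $\bar F$ gives the second part:
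\[
F(G(\bq))-F(\bq)\le-\frac{\eta\|\bw\|_2^2}{\sqrt{1+\eta^2\|\bw\|_2^2}}+\frac{\Lambda\sqrt n}2\eta^2\|\bw\|_2^2\le-\frac\eta2\|\bw\|_2^2 .
\]
Finally, \eqref{eq:jac} shows that $\|\mathrm DG(\bq)\bxi-\bxi\|_2\le(Cn^{-1/4}+1/100)\|\bxi\|_2$ for $\bxi\perp\bq$. So the differential is injective on the tangent space, and hence invertible.\qed

\subsection{Proof of Lemma~\ref{lem:escape}}

Put
\[
r=4\sqrt{\eta T\Delta}=\frac{4\sqrt{c_1}}{n^{1/4}T},
\]
and let $\mathcal B$ be the Euclidean ball of radius $r$ around $\bq$. Call $\bzeta$ \emph{stuck} if $\|\bzeta\|_2\le2\Delta/\sqrt n$ and the round fails to lower $F$ by $\Delta$. The norm bound fails with probability at most $e^{-n/2}$. It remains to bound the probability of the stuck set, which we may assume is nonempty.

\paragraph{Stuck orbits stay in $\mathcal B$.} Let $\bzeta$ be stuck, put $\bq^{(0)}=\cP(\bq+\bzeta)$, and let $\bq^{(1)},\dots,\bq^{(T)}$ be the iterates. Then $\|\bq^{(0)}-\bq\|_2\le4\Delta/\sqrt n\le r/2$. By \eqref{eq:smooth}, $F(\bq^{(0)})\le F(\bq)+\Delta<2$. Thus \eqref{eq:descent} applies, and
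\begin{equation}\label{eq:sumgrad}
\sum_{k<T}\eta\|\partial F(\bq^{(k)})\|_2^2\le4\Delta .
\end{equation}
By Cauchy--Schwarz, the path has length at most $2\sqrt{\eta T\Delta}=r/2$. Hence $\bq+\bzeta$ and all the iterates lie in $\mathcal B$.

\paragraph{The point $\bq$ has negative curvature.} By \eqref{eq:sumgrad}, some iterate has gradient norm at most $r/(2\eta T)\le r$. Using \eqref{eq:smooth} and $1/T\le\eta\lambda$, we get
\begin{equation}\label{eq:smallgrad}
\|\partial F(\bq)\|_2\le2\Lambda\sqrt n\,r\le8\Lambda c_1^{3/2}\lambda<\lambda .
\end{equation}
The hypothesis of the lemma then forces $\lambda_{\min}(\partial^2F(\bq))\le-\lambda$. So the positive semidefinite matrix $\bB=\bPi-\eta\,\partial^2F(\bq)$ has top eigenvalue $b\ge1+\eta\lambda$. Let $\bu$ be a corresponding unit eigenvector.

\paragraph{The stuck set is thin along $\bu$.} For $\bx\in\mathcal B$, the point $\bx'=\cP(\bx)$ is within $2r$ of $\bq$. By \eqref{eq:smooth} and \eqref{eq:smallgrad}, $\eta\|\nabla\bar F(\bx')\|_2\le4\eta\Lambda\sqrt n\,r\le r$. The two outer factors in \eqref{eq:jac} are therefore within $Cr$ of $\bPi$. The middle factor is within $2\eta\Lambda n^{3/4}r\le n^{1/4}r$ of $\bI-\eta\nabla^2\bar F(\bq)$. For small enough $c_1$,
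\[
\|\mathrm DG(\bx)-\bB\|\le Cn^{1/4}r\le\frac1{4T}\qquad\text{for all }\bx\in\mathcal B.
\]

Suppose that $\bzeta$ and $\bzeta+a\bu$ are both stuck. Since $\mathcal B$ is convex, each step multiplies the difference of the two orbits by a matrix within $1/(4T)$ of $\bB$. The product of these $T$ matrices differs in norm from the $T$th power of $\bB$ by at most
\[
\big(b+\tfrac1{4T}\big)^T-b^T\le(e^{1/4}-1)\,b^T\le\tfrac12b^T .
\]
The final difference thus has norm at least $|a|b^T/2$, and it has norm at most $2r$. As $b^T\ge e^{\eta\lambda T/2}\ge n^{15}$, we conclude that $|a|\le n^{-15}$.

So every line parallel to $\bu$ meets the stuck set within an interval of length $n^{-15}$. The coordinate $\bu^\top\bzeta$ is independent of the orthogonal coordinates and has density at most $n/\Delta$. The stuck set therefore has probability at most $n^{-14}/\Delta=T^3n^{-14}$.\qed

\subsection{Proof of Theorem~\ref{thm:mgd}}

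Condition on the event of Lemma~\ref{lem:decomp}, and on the initial point having $F\le1$. These events fail with total probability at most $(np)^{-8}+2e^{-c\sqrt n}$.

\paragraph{Part (a).} By \eqref{eq:descent}, the iterates stay in $\cL$ and satisfy the hypotheses of Fact~\ref{fact:ama} with $H=\bar F$. They converge to a point of $\cL$. This point is critical, because the squared gradient norms are summable.

At a critical point, the differential of $G$ on the tangent space is $\bI-\eta\,\partial^2F$. A negative eigenvalue of the Hessian thus makes the fixed point unstable. Apply Fact~\ref{fact:lee} on the open submanifold $\cL$, using Lemma~\ref{lem:descent}. Almost surely, the limit has a positive semidefinite Hessian. Theorem~\ref{thm:geometry} then bounds its error by $C\alpha$.

\paragraph{Part (b).} Since $F\ge-1$, the loop has at most $2T^3+1$ rounds. As $T=O(\sqrt n\log^2n)$, it uses $O(T^4)=O(n^2\log^8n)$ steps. By Lemma~\ref{lem:escape} and a union bound over the rounds, the point $\bq^{(0)}$ at which it ends satisfies
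\[
\|\partial F(\bq^{(0)})\|_2<\lambda,\qquad\lambda_{\min}(\partial^2F(\bq^{(0)}))>-\lambda,
\]
except with probability $(2T^3+1)(T^3n^{-14}+e^{-n/2})\le Cn^{-10}$. Lemma~\ref{lem:far} then gives $\|\bq^{(0)}\|_\infty^2\ge3/4$.

By \eqref{eq:value} and \eqref{eq:eb}, there is a constant $C_0$ such that
\begin{equation}\label{eq:pl}
\Gamma(\bq):=F(\bq)-F(\be_0)-C_0\tau^2/\lambda\le20\|\partial F(\bq)\|_2^2\qquad\text{whenever }\|\bq\|_\infty^2\ge3/4 .
\end{equation}
In particular, $\Gamma(\bq^{(0)})\le20\lambda^2\le1$. Let $\bq^{(k)}$ be the iterates of the final phase. Since $F$ does not increase, \eqref{eq:value} and \eqref{eq:tau} give $\cV(\bq^{(k)})\le C\lambda\le1/4$. Hence \eqref{eq:pl} applies to every iterate, and \eqref{eq:descent} yields
\[
\Gamma(\bq^{(k+1)})\le(1-\eta/40)\,\Gamma(\bq^{(k)}).
\]
After $\lceil80\eta^{-1}\log(1/\epsilon)\rceil$ steps, $\Gamma\le\epsilon^2$. Then $\cV\le4\epsilon^2+C\alpha^2$ by \eqref{eq:value} and \eqref{eq:tau}, and \eqref{eq:errV} completes the proof.\qed

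\section{Proofs for Section~\ref{sec:outline3}}\label{app:D}

In this appendix, $\bPi_0=\bI-\be_0\be_0^\top$.

\subsection{Proof of Lemma~\ref{lem:golf}}

Let $\bA_i$ be the matrix $\cC(\bx_i')\bPi_0$ with the rows indexed by the support of $\bx_i'$ set to zero. Then $Z(\bw)=\sum_i\|\bA_i\bw\|_1$. For $\bw\perp\be_0$, the entry $(\bx_i'\circledast\bw)_t$ does not involve $x_{i,t}'$. Therefore $\E\bA_i^\top\bA_i=n\theta(1-\theta)\bPi_0$.

Choose $J=\lceil\log_2(np)\rceil$ disjoint subsets $I_1,\dots,I_J$ of $I$, each of size $p'=\lfloor|I|/J\rfloor\ge cp/\ell$. Put
\[
\mu=p'n\theta(1-\theta)\ge\frac{c\,np\theta}\ell,\qquad\bm H_j=\frac1\mu\sum_{i\in I_j}\bA_i^\top\bA_i .
\]
Lemma~\ref{lem:bern}, with $B=C\ell k_*/(n\theta)\le C\ell\nu$, gives $\|\bm H_j-\bPi_0\|\le C\alpha\le1/2$ for every $j$.

Define $\bb_0=\bb$ and $\bb_j=(\bPi_0-\bm H_j)\bb_{j-1}$, so that $\|\bb_j\|_2\le2^{-j}\|\bb\|_2$. The vector $\bb_{j-1}$ is independent of the channels in $I_j$. Fact~\ref{fact:good} therefore gives $\|\bA_i\bb_{j-1}\|_\infty\le C\sqrt\ell\,\|\bb_{j-1}\|_2$ for all $i\in I_j$. All these bounds hold together with probability at least $1-(np)^{-10}$.

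For $\bw\perp\be_0$, we have $\|\bw\|_2^2\le2\bw^\top\bm H_1\bw\le2Z(\bw)^2/\mu$. This proves that $Z(\bw)>0$ when $\bw\ne\bm0$. Since $\bb=\sum_j\bm H_j\bb_{j-1}+\bb_J$,
\[
|\bb^\top\bw|\le\frac1\mu\sum_{j}\sum_{i\in I_j}\|\bA_i\bb_{j-1}\|_\infty\|\bA_i\bw\|_1+\frac{\|\bb\|_2}{np}\sqrt{\frac2\mu}\,Z(\bw)\le\frac{C\sqrt\ell\,\|\bb\|_2}\mu Z(\bw).
\]
The last step uses $\sqrt\mu\le np$. The lower bound on $\mu$ finishes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Condition on the first $p$ channels and on a successful run of Algorithm~\ref{alg}, so that $\err(\bh^\star)\le C\alpha$. Substitute $\bu=\cC(\bg)\bR\bh=\bD\bU\bh$. Problem \eqref{eq:lp} becomes
\[
\min_{\bu}\ H(\bu):=\sum_i\|\bx_i'\circledast\bu\|_1\quad\text{s.t.}\quad\br^\top\bu=1,\qquad\text{where }\br=\bD^{-1}\bU\bh^\star .
\]
The function $H$ is invariant under signed shifts, so we may assume
\[
\|\br-\be_0\|_2\le\|\bD^{-1}-\bD\|+\err(\bh^\star)\le C\alpha\le1/2.
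\]
We show that $\be_0/r_0$ is the unique minimizer.

Every feasible point has the form $\bu=(1-\br^\top\bw)\be_0/r_0+\bw$ with $\bw\perp\be_0$. On the support of $\bx_i'$, use the bound $|a|\ge\sign(x_{i,t}')\,a$. With $X=\sum_i\|\bx_i'\|_1$ and $\sign(0)=0$, this gives
\begin{equation}\label{eq:sharp}
H(\bu)-H(\be_0/r_0)\ge Z(\bw)-2X\,|(\bPi_0\br)^\top\bw|-|\bw^\top\bb^{(1)}|-|\bw^\top\bb^{(2)}| .
\end{equation}
Here $\bb^{(1)}$ and $\bb^{(2)}$ are the sums of $\bPi_0\cC(\bx_i')^\top\sign(\bx_i')$ over the first and the second half of the additional channels.

Since $\E e^{|x_{i,t}'|}\le1+2\theta$, Markov's inequality gives $X\le3np\theta$, except with probability $e^{-np\theta}\le(np)^{-10}$. The summands of $\bb^{(j)}$ have mean zero, and on $\mathcal G$ their norm is at most $C\sqrt\ell\,k_*$. By Lemma~\ref{lem:bern},
\[
\|\bb^{(j)}\|_2\le C\ell k_*\sqrt p\le Cnp\theta\alpha,\qquad j=1,2.
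\]
The second inequality uses $k_*\le n\theta\sqrt\nu$, which holds because $n\theta\ge1$.

Apply Lemma~\ref{lem:golf} to $\bPi_0\br$ with $I=\{1,\dots,p\}$, and to each $\bb^{(j)}$ with $I$ the opposite half. Each of the three subtracted terms in \eqref{eq:sharp} is then at most $C\ell^{3/2}\alpha\,Z(\bw)$. This is at most $Z(\bw)/4$ when $p\ge C\nu\ell^6$ with a large enough constant. Hence
\[
H(\bu)-H(\be_0/r_0)\ge Z(\bw)/4>0\qquad\text{for all }\bw\ne\bm0 .
\]
The unique solution is thus a multiple of a standard basis vector, and $\bR\bh=\cC(\ginv)\bu$ is a nonzero multiple of a cyclic shift of $\ginv$. The failure probabilities sum to at most $2n^{-7}$.\qed

\end{document}
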